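# On the Number of Stationary Points in Analytic Reformulations of Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unconstrained reformulations of the $n$-dimensional complementarity problem are studied in which the objective function and the map recovering the solution are real analytic, for example polynomial, in the variables and the right-hand side. Any number of auxiliary variables is admitted. It is proved that, if the global minimizers stay bounded, then at least $2^{n-2}$ nonglobal stationary points occur for an open set of right-hand sides, even for the linear problem with the identity matrix. If the global minimizers are also isolated, the same bound holds for stationary points which do not yield a solution. A companion bound on the total number of stationary points is attained exactly by squared variables. Examples show that the base 2 is optimal and that neither analyticity nor boundedness can be omitted.

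**Key words.** complementarity problems, merit functions, stationary points, lower bounds, squared variables, real analytic sets.

**AMS subject classification.** 90C33, 90C26, 14P15.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be given. The complementarity problem NCP($F$) asks for a vector $x$ with

$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0.\tag{1}$$

Using a function of Fischer [10], Geiger and Kanzow [11] replace (1) by the minimization of

$$\sum_{i=1}^n\varphi(x_i,F_i(x)),\qquad \varphi(a,b):=\tfrac12\left(\sqrt{a^2+b^2}-a-b\right)^2.\tag{2}$$

They prove that all stationary points of (2) solve (1) if $F\in C^1$ is monotone, and that the level sets are compact if $F$ is strongly monotone. Facchinei and Soares [9] extend these results to $P_0$-functions and uniform $P$-functions, respectively. In general, (2) is not twice differentiable, and second order methods are avoided in [11] for this reason. We ask how much smoother an objective function with both properties can be.

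Infinite differentiability is easy to achieve, see Example 6.2. An analytic substitute for $\varphi$ does not exist, since it would vanish on both coordinate axes. This argument says nothing once auxiliary variables are allowed: squared slack variables give a polynomial of degree four. Such formulations are known to have saddle points, see Ding and Wright [6].

The closest general obstruction known to us is due to Levin, Kileel and Boumal [12, Theorem 2.4]. They show that a smooth parametrization of a feasible set preserves stationarity at a point, for all cost functions, only if its derivative maps onto the tangent cone. Their result does not need analyticity. It is restricted, however, to compositions of a cost function with a parametrization, and it does not count stationary points.

We show that every analytic reformulation with bounded minimizers has exponentially many nonglobal stationary points for some strongly monotone linear problems. Nothing is assumed about the form of the objective function, its degree, the number of its variables or its Hessian matrix.

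The tools come from real geometry. We use the fundamental class of Borel and Haefliger [5] and the classical pairing of the half-branches of a curve, see Milnor [15, §3]. Our changes of sign in power series are borrowed from the theory of fans [2]. Related powers of two occur for projections of algebraic sets, see Pecker [16] and McCrory and Parusiński [14].

Section 2 defines the class of reformulations. Section 3 produces one unwanted stationary point when a single index becomes degenerate. The lower bounds are derived from this in Section 4. In Section 5, merit functions with auxiliary variables are treated for an arbitrary analytic, strongly monotone $F$. Section 6 shows by examples how sharp the results are, and Section 7 comments on their scope.

We write $q_+$ for the componentwise positive part of $q$. For $\varepsilon\in\{\pm1\}^n$, the componentwise product of $\varepsilon$ and $\rho$ is denoted by $\varepsilon\rho$.

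## 2 Analytic Reformulations

It suffices to look at the strongly monotone functions

$$F_q(x):=x-q,\tag{3}$$

for which (1) has the unique solution $q_+$.

**2.1 Definition.** Let $D\subseteq\mathbb R^N$ be open and $r>0$. Let

$$\Psi:D\times(-r,r)^n\to\mathbb R,\qquad X:D\times(-r,r)^n\to\mathbb R^n$$

be real analytic, and let $S(q)$ be the set of global minimizers of $\Psi(\cdot,q)$. We call $(\Psi,X)$ an *analytic reformulation* if

(A1) the sets $S(q)$ are nonempty and lie in a common compact subset of $D$;

(A2) $X(w,q)=q_+$ for all $w\in S(q)$.

Usually $D=\mathbb R^N$, $w=(x,u)$ and $X(w,q)=x$. The minimal value need not be zero, and $\Psi$ may involve values and derivatives of $F_q$ at several points.

Let $\nu(q)$ be the number of stationary points of $\Psi(\cdot,q)$. Let $\nu_1(q)$ count those outside $S(q)$, and let $\nu_2(q)$ count those with $X(w,q)\ne q_+$. These numbers may be infinite, and $\nu\ge\nu_1\ge\nu_2$.

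**2.2 Example.** The squared variable formulation is

$$\Psi(w,q)=\sum_{i=1}^n(w_i^2-q_i)^2,\qquad X_i(w,q)=w_i^2.$$

If $q$ has $j$ positive components, there are $3^j$ stationary points and $2^j$ global minimizers. For every $\rho>0$, summation over all sign vectors therefore gives

$$\sum_\varepsilon\nu(\varepsilon\rho)=4^n,\qquad \sum_\varepsilon\nu_1(\varepsilon\rho)=\sum_\varepsilon\nu_2(\varepsilon\rho)=4^n-3^n.\tag{4}$$

We shall see that, for suitable $\rho$, no analytic reformulation improves on the first number.

## 3 Problems with One Parameter

In this section, $f$ and $\xi$ are real analytic functions on $D\times(-\delta,\delta)$. Gradients refer to $w$, and $S(s)$ is the set of global minimizers of $f(\cdot,s)$. We need three known facts.

(F1) The common zero set of finitely many analytic functions on an open set is a locally finite union of irreducible components of the same kind. If an analytic function is not constant on a component, its level sets in that component have smaller dimension [17, §8].

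(F2) A compact semianalytic set can be triangulated compatibly with finitely many semianalytic subsets [13]. In a triangulated analytic set of dimension $d$, every $(d-1)$-simplex is a face of an even number of $d$-simplices. This is a local property [5].

(F3) If $g,h$ are continuous subanalytic functions on a compact subanalytic set and $g$ vanishes wherever $h$ does, then $|g|^\ell\le c|h|$ for some $c>0$ and some integer $\ell\ge1$. This is the inequality of Łojasiewicz, see [3, §6].

**3.1 Lemma.** *Let the sets $S(s)$ be nonempty and lie in a common compact subset of $D$, and let $\xi(w,s)=s_+$ for $w\in S(s)$. Let $V$ be an open neighbourhood of $S(0)$. Then there are arbitrarily small $s\ne0$ for which $f(\cdot,s)$ has a stationary point in $V\setminus S(s)$.*

**Proof.** Suppose, after decreasing $\delta$, that there is no such point for $0<|s|<\delta$. We may take $\overline V$ compact in $D$. Choose a regular value $c$ of $f(\cdot,0)$ strictly between its global minimum and its minimum on $\partial V$. The set

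$$U:=\{w\in V\mid f(w,0)\le c\}$$

is compact. Limits of minimizers are minimizers. Hence we can decrease $\delta$ so that, for $|s|<\delta$,

$$S(s)\subset\operatorname{int}U,\qquad \nabla f(w,0)^T\nabla f(w,s)>0\quad(w\in\partial U).\tag{5}$$

We first show that $S(s)$ is a retract of $U$ for $0<s<\delta$. The flow of $-\nabla f(\cdot,s)$ fixes $S(s)$ and, by (5), maps $U$ into itself. On the part of $U$ where $f(\cdot,s)$ exceeds its minimum by a given positive amount, the gradient is bounded away from zero. Thus the flow carries all of $U$ into any given neighbourhood of $S(s)$ in finite time. By (F2), $S(s)$ is homeomorphic to a finite polyhedron, so it is a retract of some neighbourhood. This proves the claim. In particular, for all $j$,

$$H_j(S(s);\mathbb Z_2)\to H_j(U;\mathbb Z_2)\quad\text{is injective.}\tag{6}$$

Now define the analytic set

$$Z:=\{(w,s)\in\operatorname{int}U\times(-\delta,\delta)\mid\nabla f(w,s)=0,\ \xi(w,s)=s\}.$$

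By our supposition, its fibre over $s$ is $S(s)$ for $s>0$ and is empty for $s<0$. There are only countably many irreducible components, so $s$ is nonconstant on at least one of them. Among these, let $Y$ have the largest dimension $d$. By (F1), $d\ge1$, and $Y$ has points near which it is a $d$-dimensional manifold on which $ds\ne0$.

The values of $s$ at such points contain an open subinterval of $(0,\delta)$. Choose such a point whose level $s_0$ contains no entire component of $Z$. Then (F1) gives

$$\dim S(s_0)\le d-1.\tag{7}$$

Let $s_0<s_1<\delta$. The set $Z\cap\{s\le s_1\}$ is compact by (5). Triangulate it compatibly with $Y$, $\{s\le s_0\}$ and $\{s=s_0\}$. Let $\kappa$ be the sum modulo 2 of the $d$-simplices in $Y\cap\{s\le s_0\}$. By (F2), its boundary $\partial\kappa$ lies in the level $s_0$. Moreover $\partial\kappa\ne0$, since $Y\cap\{s\le s_0\}$ is a manifold with boundary near the chosen point.

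Because of (7), the nonzero $(d-1)$-cycle $\partial\kappa$ does not bound in $S(s_0)$. It does bound in $U$, as the projection of $\kappa$ to the $w$-space shows. This contradicts (6). □

The next lemma gives a stationary point at which $\xi$ has the wrong value.

**3.2 Lemma.** *Let $V$ be an open ball with $\overline V\subset D$. Suppose that $\nabla f(\cdot,0)$ has no zero on $\partial V$ and has odd degree on $V$. Then there are arbitrarily small $s\ne0$ for which $f(\cdot,s)$ has a stationary point $w\in V$ with $\xi(w,s)\ne s_+$.*

**Proof.** Suppose not. After decreasing $\delta$, the function $s(\xi-s_+)$ vanishes at all zeros of $\nabla f$ in $\overline V\times[-\delta,\delta]$. By (F3),

$$|s(\xi-s_+)|^\ell\le c\|\nabla f\|$$

on this set. Let $v$ be a regular value of $(w,s)\mapsto s^{-3\ell}\nabla f(w,s)$ on $V\times(0,\delta)$, and consider the equation

$$\nabla f(w,s)=s^{3\ell}v,\qquad w\in V.\tag{8}$$

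All its solutions with $0<|s|\le\delta$ satisfy

$$|\xi(w,s)-s_+|\le c's^2.\tag{9}$$

The solutions with $0<s<\delta$ form a smooth, bounded, semianalytic curve. For small $s>0$, it consists of finitely many disjoint branches with convergent Puiseux expansions

$$w=\gamma_j(s^{1/m_j}),$$

where $\gamma_j$ is analytic at $0$ and $m_j$ is chosen minimal. We have $\gamma_j(0)\in V$, since $\nabla f(\cdot,0)\ne0$ on $\partial V$.

By Sard's theorem, the curve is transversal to almost every level of $s$. At such a level, the Hessian of $f(\cdot,s)$ is nonsingular at all solutions of (8). The degree is unchanged for small $s$, so the number of branches is odd.

By analyticity, $(\gamma_j(\tau),\tau^{m_j})$ solves (8) also for small $\tau<0$. If $m_j$ is even, then $\gamma_j(-s^{1/m_j})$ is again a branch, and it is a different one because $m_j$ is minimal. Hence the branches with even $m_j$ come in pairs, and some $m_j$ is odd.

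Along this branch, (9) gives $\xi=\tau^{m_j}+O(\tau^{2m_j})$ for $\tau>0$. This expansion then holds for $\tau<0$ as well. But there $s=\tau^{m_j}<0$, and (9) gives $\xi=O(\tau^{2m_j})$, a contradiction. □

**3.3 Remark.** Lemma 3.2 applies to every sufficiently small ball around an isolated point of $S(0)$. Indeed, the gradient inequality of Łojasiewicz [3, §6] shows that all nearby stationary points of $f(\cdot,0)$ have the same function value. The point is thus an isolated stationary point and a local minimizer, and the gradient has degree one around such a point, see Amann [1].

## 4 The Counting Theorem

To count stationary points, we let the components of $q$ be infinitesimals of different orders.

Call a set *definable* if it is described by a first order formula using real constants, addition, multiplication, order and analytic functions restricted to compact boxes. Definable subsets of $\mathbb R$ are finite unions of points and intervals [8], and the dimension theory of [7, Chapter 4] applies.

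Order $\mathbb Q^n$ by calling a vector positive if its last nonzero component is positive. Let $R$ consist of all formal series

$$y=\sum_\lambda c_\lambda t^\lambda\qquad(c_\lambda\in\mathbb R)$$

whose support is well ordered and lies in $m^{-1}\mathbb Z^n$ for some integer $m\ge1$. A series is positive if its first nonzero coefficient is positive. It is *finite* if all its exponents are nonnegative. An analytic function is evaluated at a vector of finite series by Taylor expansion about the constant terms.

The set $R$ is an ordered field, closed under these evaluations and under roots of positive elements. The same holds for the subfield $R'$ of series whose exponents have last component zero. By van den Dries, Macintyre and Marker [8, Section 2], these closure properties imply that

$$\mathbb R\subseteq R'\subseteq R$$

are elementary extensions. That is, a first order statement with parameters in one of these fields is true there if and only if it is true in the larger fields. We call this *transfer*.

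Put $t_i:=t^{e_i}$, where $e_i$ is the $i$th unit vector, and write $\mathbf t:=(t_1,\dots,t_n)$ and $\mathbf t':=(t_1,\dots,t_{n-1})$. The $t_i$ are positive and smaller than all positive reals, and $t_n$ is smaller than all positive elements of $R'$. For a definable set $E$, the notation $\mathbf t\in E$ means that $\mathbf t$ satisfies its defining formula.

**4.1 Lemma.** *Let $E\subseteq\mathbb R^n$ be definable. Let $E'$ be the set of all $\rho'\in\mathbb R^{n-1}$ such that $(\rho',s)\in E$ for arbitrarily small $s>0$.*

(i) *$\mathbf t\in E$ if and only if $\mathbf t'\in E'$.*

(ii) *If $\mathbf t\in E$, then $E\cap(0,\eta)^n$ has interior points for every $\eta>0$.*

**Proof.** For every $\rho'$ there is $\delta>0$ such that $\{\rho'\}\times(0,\delta)$ lies in $E$ if $\rho'\in E'$, and in its complement otherwise. By transfer, there is such a $\delta\in R'$ for $\mathbf t'$, and it keeps its property in $R$. Since $0<t_n<\delta$, we obtain (i).

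If $\mathbf t\in E$, then $E'$ has dimension $n-1$ by (i) and induction on $n$. The fibres of $E$ over $E'$ contain intervals. Hence $E$ has dimension $n$ and therefore has interior points. Applying this to $E\cap(0,\eta)^n$ gives (ii). □

**4.2 Lemma.** *Let $W\in R^N$ be finite and $Q=\varepsilon\mathbf t$. There is a group $G$ of $2^n$ automorphisms of a subfield containing $\mathbb R$ and the components of $W$ and $Q$, with the following properties:*

(i) *Each $\sigma\in G$ preserves constant terms, changes all other coefficients at most in sign, and commutes with analytic functions.*

(ii) *Each $\sigma Q$ has the form $\tilde\varepsilon\mathbf t$ with $\tilde\varepsilon\in\{\pm1\}^n$.*

(iii) *The $2^n$ pairs $(\sigma W,\sigma Q)$ are distinct.*

**Proof.** Let $\Lambda$ be the group generated by the exponents occurring in $W$ and $Q$. Since $\mathbb Z^n\subseteq\Lambda\subseteq m^{-1}\mathbb Z^n$ for some $m$, it is free of rank $n$. So there are exactly $2^n$ homomorphisms $\chi:\Lambda\to\{\pm1\}$. Each defines an automorphism

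$$\sum c_\lambda t^\lambda\mapsto\sum\chi(\lambda)c_\lambda t^\lambda$$

of the field of series with support in $\Lambda$. It commutes with products and formal infinite sums, and hence with Taylor expansions. This gives (i) and (ii). Two homomorphisms which produce the same pair agree on the generators of $\Lambda$, which proves (iii). □

We call these pairs the *conjugates* of $(W,Q)$. Our main result follows by applying this construction to the points found in Section 3.

**4.3 Theorem.** *Let $(\Psi,X)$ be an analytic reformulation and $0<\eta<r$. There is a nonempty open set of vectors $\rho\in(0,\eta)^n$ for which the following hold:*

(a) $\sum_\varepsilon\nu(\varepsilon\rho)\ge4^n$.

(b) $\sum_\varepsilon\nu_1(\varepsilon\rho)\ge4^{n-1}$.

(c) $\sum_\varepsilon\nu_2(\varepsilon\rho)\ge4^{n-1}$, *provided that every $S(q)$ has an isolated point.*

*Moreover, each of the inequalities $\nu(q)\ge2^n$, $\nu_1(q)\ge2^{n-2}$ and, under the proviso in* (c), *$\nu_2(q)\ge2^{n-2}$ holds on a nonempty open subset of $(-\eta,\eta)^n$.*

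**Proof.** Choose finite unions $B_0,B$ of compact boxes such that all $S(q)$ lie in $\operatorname{int}B_0$ and

$$B_0\subset\operatorname{int}B,\qquad B\subset D.$$

We restrict all functions to $B\times[-\eta,\eta]^n$. Global minimality is then the first order property of being a minimizer over $B$.

If $W\in B_0$ and $\nabla\Psi(W,Q)=0$, then Lemma 4.2 (i) shows that $\sigma W\in B$ and $\nabla\Psi(\sigma W,\sigma Q)=0$. Furthermore,

$$\frac{X_i(\sigma W,\sigma Q)}{\sigma Q_i}=\sigma\left(\frac{X_i(W,Q)}{Q_i}\right).\tag{10}$$

We first count the stationary pairs $(W,\varepsilon\mathbf t)$ over $R$.

(a) For each $\varepsilon$, transfer provides a minimizer $W\in B_0$ for $Q=\varepsilon\mathbf t$. By (A2),

$$X_i(W,Q)/Q_i=(1+\varepsilon_i)/2\qquad(i=1,\dots,n).\tag{11}$$

By (10), these quotients have the same values at all conjugates. Thus the $2^n$ choices of $\varepsilon$ lead to disjoint families of $2^n$ stationary pairs each.

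(b) Fix $\varepsilon'\in\{\pm1\}^{n-1}$. Let $E$ be the set of all $\rho\in(0,\eta)^n$ with the following property: for some sign $\varepsilon_n$ and $q=(\varepsilon',\varepsilon_n)\rho$, there is a stationary point $w\in B_0\setminus S(q)$ with

$$|X_i(w,q)-(q_i)_+|\le\rho_i^2\qquad(i<n).\tag{12}$$

Given $\rho'\in(0,\eta)^{n-1}$, put

$$f(w,s):=\Psi(w,(\varepsilon'\rho',s)),\qquad \xi(w,s):=X_n(w,(\varepsilon'\rho',s)).$$

By (A2) and continuity, (12) holds for small $|s|$ on a neighbourhood $V\subset B_0$ of the minimizers of $f(\cdot,0)$. Lemma 3.1 shows that $\rho'\in E'$. Hence $\mathbf t\in E$ by Lemma 4.1 (i).

We thus obtain a nonglobal stationary pair $(W,Q)$ such that $X_i(W,Q)/Q_i$ is finite with constant term $(1+\varepsilon_i')/2$ for $i<n$. By (10), all conjugates share these constant terms. Different choices of $\varepsilon'$ therefore give disjoint families.

We claim that at most half of the conjugates in such a family are global minimizers. Let $H$ be the subgroup of $G$ fixing $Q$ and $\Psi(W,Q)$. Suppose that $\sigma$ and $\tau$ both give minimizers. By (A2), their quotients (10) are $0$ or $1$, according to the signs of $\sigma Q_i$ and $\tau Q_i$. As $G$ fixes the reals, these quotients agree, so $\sigma Q=\tau Q$. The two function values then agree as well, and $\sigma H=\tau H$.

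Hence all minimizers among the conjugates belong to a single coset of $H$. This coset is not $H$, since $W$ is not a minimizer. The claim follows, and we have found $2^{n-1}\cdot2^{n-1}$ nonglobal stationary pairs.

(c) Repeat the construction in (b), using Lemma 3.2 and Remark 3.3 instead of Lemma 3.1. For each $\varepsilon'$, it gives a stationary pair satisfying (12) and

$$X_n(W,Q)\ne(Q_n)_+.$$

At least half of the elements of $G$ fix $Q_n$, and these preserve the last relation. The families are disjoint as before. This gives $4^{n-1}$ stationary pairs which do not yield the solution.

The existence of a given finite number of distinct pairs with any of these properties is a first order condition on $\mathbf t$. Lemma 4.1 (ii) therefore proves (a)–(c). Finally, in each count over $R$, some sign vector carries at least the fraction $2^{-n}$ of the pairs found. Applying Lemma 4.1 (ii) with this sign vector proves the last assertion. □

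By (4), the bound (a) is exact, and (b) and (c) are sharp up to a factor of four. For the mere existence of unwanted stationary points, a boundedness assumption at $q=0$ is enough.

**4.4 Corollary.** *Let $\Psi$ and $X$ be analytic on $\mathbb R^N\times(-r,r)^n$ and satisfy* (A2).

(i) *If $S(0)$ is nonempty and bounded, then $\nu_1(q)\ge1$ for arbitrarily small $q$.*

(ii) *If $\Psi(\cdot,0)$ is a polynomial with compact level sets, then $\nu_2(q)\ge1$ for arbitrarily small $q$.*

**Proof.** (i) Suppose that $\nu_1$ vanishes near $0$, and let $D$ be an open ball containing $S(0)$. For small $q$, the minimizers of $\Psi(\cdot,q)$ over $\overline D$ lie in a fixed compact subset of $D$. They are stationary and hence global. The restriction to $D$ is thus an analytic reformulation with $\nu_1=0$, contrary to Theorem 4.3 (b).

(ii) A polynomial has finitely many critical values, so the stationary points of $\Psi(\cdot,0)$ form a bounded set. As this function is coercive, its gradient has degree one on large balls [1]. Apply Lemma 3.2 with $q=se_n$ and $\xi=X_n$. □

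In particular, no analytic objective function has both properties proved for (2) in [11].

## 5 Merit Functions with Auxiliary Variables

For objective functions which resemble (2) more closely, the special choice (3) is not needed. Let $\psi:\mathbb R^n\times\mathbb R^n\times\mathbb R^k\to[0,\infty)$ be analytic, and put

$$L(a,b):=\{u\mid\psi(a,b,u)=0\}.$$

We assume that $L(a,b)$ is nonempty exactly if $a\ge0$, $b\ge0$ and $a^Tb=0$, and that these sets are uniformly bounded for $(a,b)$ near the origin. An example, with $u=(y,z)$, is

$$\psi(a,b,u)=\sum_{i=1}^n\left((a_i-y_i^2)^2+(b_i-z_i^2)^2+y_i^2z_i^2\right).\tag{13}$$

**5.1 Theorem.** *Let $\psi$ be as above, and let $F$ be analytic and strongly monotone. For all $q$ in some nonempty open set, the function*

$$\Psi(x,u,q):=\psi(x,F(x)+q,u)$$

*has at least $2^{n-1}$ stationary points $(x,u)$ with positive function value. If all sets $L(a,b)$ are finite, then, for a nonempty open set of $q$, it has at least $2^{n-1}$ stationary points whose $x$-part does not solve* NCP($F+q$).

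**Proof.** After a shift of $q$, we have $F(0)=0$. By strong monotonicity, NCP($F+q$) has a unique solution $x(q)$, which depends continuously on $q$, and $x(0)=0$. Thus (A1) holds near $q=0$, with minimal value zero. Choose $\eta$, $B_0$ and $B$ as in the proof of Theorem 4.3.

Let $\rho'>0$ and $q=(\rho',-s)$. For sufficiently small $|s|$,

$$F_n(x(q))=s_+.\tag{14}$$

Indeed, $x(q)=0$ for $s\le0$. For small $s>0$ and $i<n$, continuity gives $F_i(x(q))+\rho_i>0$, so $x_i(q)=0$. Since $0$ is no longer a solution, we have $x_n(q)>0$, and (14) follows. Hence the lemmas of Section 3 apply with $\xi=F_n(x)$.

By (F3), there are $\ell$ and $c$ such that, for all $i$,

$$|\min\{x_i,F_i(x)+q_i\}|^\ell\le c\,\Psi(x,u,q)\quad\text{on }B\times[-\eta,\eta]^n.\tag{15}$$

Apply Lemma 3.1 with sufficiently small neighbourhoods $V$, and then Lemma 4.1 (i). We obtain a vector $Q=(\mathbf t',\pm t_n)$ for which (14) holds, and a stationary point $W=(x,u)\in B_0$ with $\Psi(W,Q)\ne0$ and

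$$\|x\|\le t_i^2,\qquad \Psi(W,Q)\le t_i^{2\ell}\qquad(i<n).$$

If the sets $L(a,b)$ are finite, we use Lemma 3.2 instead and obtain in addition $F_n(x)\ne(-Q_n)_+$.

By Lemma 4.2 (i), conjugation changes absolute values by a factor of at most 2. Suppose that $\sigma Q_i=-t_i$ for some $i<n$. Then $F_i(\sigma x)+\sigma Q_i\le-t_i/2$, and (15) gives

$$(t_i/2)^\ell\le2c\,t_i^{2\ell},$$

which is impossible. Thus every $\sigma\in G$ fixes $Q_1,\dots,Q_{n-1}$, and at least $2^{n-1}$ elements of $G$ fix all of $Q$.

These elements give distinct stationary points for the same $Q$. They preserve the relation $\Psi\ne0$ and, in the second case, the relation $F_n(x)\ne(-Q_n)_+$. By (14), the latter excludes a solution. Lemma 4.1 (ii) completes the proof. □

## 6 Examples

In Example 2.2, the worst right-hand side has $3^n$ stationary points. The first example shows that the base 2 in Theorem 4.3 is correct for the worst case as well.

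**6.1 Example.** Let $m=2^n$, and enumerate the sign vectors as $\varepsilon^1,\dots,\varepsilon^m$. Let $h(\cdot,q)$ be the polynomial in one variable, of degree less than $2m$, with

$$h(j,q)=-(\varepsilon^j)^Tq,\qquad \frac{\partial h}{\partial w}(j,q)=0\qquad(j=1,\dots,m).$$

It depends linearly on $q$. Put

$$\Psi(w,q):=\prod_{j=1}^m(w-j)^2+h(w,q),$$

and define $X$ by interpolation of the values $X_i(j,q)=(1+\varepsilon_i^j)q_i/2$.

The derivative of the product has $2m-1$ simple zeros. For small $q$, there are thus exactly $2^{n+1}-1$ stationary points, and the local minimizers are $1,\dots,m$. The point $j$ is a global minimizer precisely if $\varepsilon^j_iq_i=|q_i|$ for all $i$, and then $X(j,q)=q_+$. Hence $(\Psi,X)$ is an analytic reformulation for small $r$.

Analyticity cannot be replaced by infinite differentiability.

**6.2 Example.** Let $\theta(y):=ye^{-1/y}$ for $y>0$ and $\theta(y):=0$ otherwise. Replace $\varphi$ in (2) by $\theta\circ\varphi$. The function $\varphi$ is smooth away from the origin and positively homogeneous of degree two, and all derivatives of $\theta$ vanish at zero. Therefore $\theta\circ\varphi\in C^\infty(\mathbb R^2)$.

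Since $\theta'>0$ on $(0,\infty)$ and $\theta(y)\to\infty$ for $y\to\infty$, Lemmas 2.1 and 3.1 of [11] remain valid for $\theta\circ\varphi$. These are the only properties of $\varphi$ used in the proofs of Theorems 2.5 and 3.2 there. Thus both theorems carry over. The same reasoning applies to the powers $\varphi^j$, which are semialgebraic and of class $C^{2j-1}$.

Finally, some boundedness assumption is necessary.

**6.3 Example.** The polynomial

$$p(\alpha,\beta):=(\alpha^2\beta-\alpha-1)^2+\alpha^2$$

is positive and has no stationary point. Indeed, if $\partial p/\partial\beta=0$, then either $\alpha=0$ and $\partial p/\partial\alpha=2$, or the bracket vanishes and $\partial p/\partial\alpha=2\alpha\ne0$.

With $\psi$ from (13), every stationary point of $p(\alpha,\beta)\,\psi(x,F(x),u)$ therefore satisfies $\psi=0$ and yields a solution of (1). The set of minimizers is unbounded, since $\alpha$ and $\beta$ are arbitrary.

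## 7 Final Remarks

The two properties of (2) can be kept by a semialgebraic function of any finite order of differentiability, or by an infinitely differentiable function. They cannot be kept by an analytic function. Since infinitely differentiable semialgebraic functions are analytic [4, Section 8.1], this also rules out every infinitely differentiable formula built from arithmetic operations, roots and maxima.

Theorem 4.3 uses only the solution map $q\mapsto q_+$. It therefore applies equally to reformulations of nonnegative least squares problems and of the linear programs $\min\{\sum_i x_i\mid x\ge0,\ x\ge q\}$.

The bounds count points in the space of all variables, and several of them may have the same $x$-part. The open sets we obtain lie near degenerate problems, and we give no estimate of their size. The unwanted points need not be local minimizers, as Example 2.2 shows, so no lower bound on running times is claimed. We do not know whether Theorem 4.3 (c) remains true without its proviso.
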